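# Worst-Case Delay for Online Detection of Sparse Changes in Fixed-Design Linear Regression Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how quickly a change in at most $s$ of the $p$ coefficients of a linear regression model can be detected. The design is fixed, the noise is standard Gaussian, each changed coefficient moves by at least a constant, and the average run length to false alarm is at least $\gamma$. The criterion is Lorden's delay, maximized over the admissible changes. Geng, Zhang, Huie and Lai state that $O(\log p)$ observations suffice in high dimension. We show that this cannot hold uniformly over the changes. Let $s\to\infty$, $\log s=o(\log p)$ and $\log\gamma\asymp\log p$. On every design whose rows have squared norm $O(p)$, every rule has delay at least $(2/3-o(1))\,s\log p/\log s$. With probability tending to one, the exact constant is $4/3$ on a realized standard Gaussian design. It is $2$ on a realized i.i.d. nondegenerate lattice design of finite variance, such as a centered Poisson design. A moving sum of squared residuals attains both constants. The Gaussian result follows from a formula that also covers bounded $s$. Finally, when $\log\gamma=o(\log p)$, $s$ is bounded or grows slowly, and the changes have a known common magnitude, an algebraic design attains our general lower bound, including its constant.**

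***Index Terms*—Change-point detection; linear regression model; minimax lower bound; sparsity.**

## I. Introduction

Linear regression models are often monitored over time, and an alarm is required soon after their coefficients change. The observer may know that only a few coefficients will move, but not which ones. A useful guarantee must therefore cover every admissible change on the explanatory variables that actually occur.

Geng, Zhang, Huie and Lai [1] pose this problem for a deterministic design and $s$-sparse changes, and propose the parallel-sum algorithm. Letting $p$ and $s$ grow in their delay bound, they conclude that detection needs only $O(\log p)$ observations, far fewer than sparse recovery. They also report similar performance for Gaussian and Poisson designs.

In this paper we determine how small the delay can be under Lorden's criterion [2]. Suppose that $s\to\infty$, $\log s=o(\log p)$ and $\log\gamma\asymp\log p$. Then the best worst-case delay over normalized designs has order $s\log p/\log s$. The constant is at least $2/3$ for every such design. It equals $4/3$ for a realized Gaussian design and $2$ for a realized Poisson design. In a second regime, with $\log\gamma=o(\log p)$ and small $s$, we find the exact optimum over all normalized designs for changes of a known common magnitude. In the first regime the best constant over all designs remains open between $2/3$ and $4/3$.

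Several lines of work are related to ours. In fixed dimension, [3] and [4] give first-order optimal delays, and [5] treats generalized linear models with the delay averaged over the covariates. High-dimensional changes in a mean, where no design is involved, are studied in [6], [7]. The paper [8] treats offline change detection in high-dimensional regression, and [9], [10] study fixed-sample tests against sparse coefficients. For Gaussian designs, [11] identifies $2s\log(p/s)/\log(1+\mathrm{SNR})$ as the threshold for approximate recovery of a sufficiently sparse binary vector. With coefficients of constant size, this has the same order as our delay.

The closest idea is due to Verzelen [12], who shows by a volume argument that every normalized design with few rows has a small sparse eigenvalue. Our lower bound starts from such an argument. We then construct a mixture of changes that is hard to detect even if each of its members would be easy to detect alone. This step adapts Minkowski's convex body argument, with the Gaussian shift used in the proof of the dual Sudakov inequality [13]. Our algebraic design uses the sets of Bose and Chowla [14]. A similar factor of two separates the packing and random coding bounds for adder channels [15].

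Section II gives the model and Section III states the results. Section IV evaluates the Gaussian formula numerically, and Section V concludes. The proofs are in the appendices.

## II. Model

Let $\mathcal X=(\mathbf x_t)_{t\ge1}$ be a sequence in $\mathbb R^p$, called the design. After the known pre-change model is subtracted, the observations are

$$y_k=\begin{cases}\xi_k,&k<t,\\ \mathbf a^T\mathbf x_k+\xi_k,&k\ge t,\end{cases}\tag{1}$$

where the $\xi_k$ are i.i.d. $\mathcal N(0,1)$. The change-point $t$ and the vector $\mathbf a$ are unknown. Fix $b>0$. For $2\le s\le p$ define

$$\mathcal A=\{\mathbf a:1\le\|\mathbf a\|_0\le s,\ |a_i|\ge b\text{ whenever }a_i\ne0\},\qquad \mathcal A^{\pm}=\mathcal A\cap\{0,\pm b\}^p.$$

Thus $\mathcal A$ is the feasible set of [1] with equal thresholds.

A rule is a stopping time $\tau$ for $\mathcal F_n=\sigma(y_1,\dots,y_n)$. It may depend on the whole design. Put

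$$\mathrm{WADD}(\tau;\mathbf a)=\sup_{t\ge1}\operatorname{ess\,sup}\mathbb E_t^{\mathbf a}[(\tau-t+1)^+\mid\mathcal F_{t-1}],$$

$$D(\mathcal X;\mathcal B)=\inf_{\tau:\ \mathbb E_\infty\tau\ge\gamma}\ \sup_{\mathbf a\in\mathcal B}\mathrm{WADD}(\tau;\mathbf a).\tag{2}$$

These expectations are over the noise only. A random design is drawn once and then held fixed. For such a design, $D\simeq d$ means that for each $\varepsilon>0$ we have $|D/d-1|\le\varepsilon$ on an event whose probability tends to one.

We call $\mathcal X$ *$M$-normalized* if $\|\mathbf x_t\|^2\le Mp$ for all $t$. A lower bound for all designs needs some normalization, since scaling the design scales the signal.

Throughout, logarithms are natural and

$$L=\log\gamma,\quad H=s\log p,\quad \eta=H/L,\quad \Gamma=s\sqrt\eta,\quad h=\lfloor s/2\rfloor,\quad N=\lceil2\gamma\rceil.$$

Asymptotic statements assume that $b$ is fixed and

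$$p,\gamma\to\infty,\qquad \log s=o(\log p),\qquad \log H=o(L),\qquad L=O(\log p).\tag{3}$$

Under (3) we have $s=O(\eta)$ and $\log\Gamma=o(\log p)$. If also $\eta\to\infty$, then $\log\Gamma\asymp\log\eta$. The *balanced regime* is the case $s\to\infty$, $L\asymp\log p$. In it, $\log\Gamma=(3/2+o(1))\log s$.

## III. The Optimal Detection Delay

### A. A Lower Bound for Every Design

**Theorem III.1.** *Let $\mathcal X$ be $M$-normalized and $\gamma>1$. If a positive integer $n$ satisfies*

$$\log\binom ph>\log4+n\Big[2+\log\Big(1+3b\sqrt{Ms}\,(n/L)^{1/4}\Big)\Big],\tag{4}$$

*then $D(\mathcal X;\mathcal A^\pm)\ge n\,(1-\sqrt{2n}\,\gamma^{-1/4})$. Consequently, if $M$ is fixed, (3) holds and $\eta\to\infty$, then uniformly over $M$-normalized designs*

$$D(\mathcal X;\mathcal A)\ge D(\mathcal X;\mathcal A^\pm)\ge(1-o(1))\frac{2h\log p}{\log\Gamma}.\tag{5}$$

*Under the same conditions, half of the right side of (5) is a lower bound for the vectors of $\mathcal A^\pm$ with more than $s/2$ nonzero entries.*

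*Proof:* See Appendix B. ∎

**Remark III.2.** 1) In the balanced regime the bound (5) is $(2/3-o(1))\,s\log p/\log s$.

2) The theorem covers normalized designs whose window Gram matrices converge uniformly to $\mathbf R=\mathbf I$, as in condition (3) of [1]. For these designs and $\|\mathbf a\|_0>s/2$, the expression in [1, Eq. (26)] is $O(\log p)$ in the balanced regime. Its factor $1+o(1)$ is therefore not uniform, and the conclusion of [1, Remark III.2(2)] cannot hold for all such changes. This does not contradict the bound of [1] for fixed $p$.

### B. Gaussian Designs

Put $\theta_k=kb^2$ and $\bar v_k=\theta_k/(1+\theta_k)$. Define

$$f(v)=\tfrac12\big(v-\log(1+v)\big),\qquad g_k(v)=\tfrac12\Big(\log\frac{\theta_k}{v}+v+\frac v{\theta_k}-1\Big),$$

$$D_G=\max_{1\le k\le s}\ \max_{0<v\le\bar v_k}\ \min\Big\{\frac L{f(v)},\ \frac{L+k\log p}{g_k(v)}\Big\}.\tag{6}$$

Here $v$ is the energy per observation of a $k$-sparse change in an unfavorable window. The first term is the time needed to notice the larger variance of $y_t$. The second is the time needed to search through all changes with such low energy.

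We also use the *moving-sum rule* with window length $n$:

$$\tau_n=\min\Big\{N,\ \inf\Big\{m\ge n:\sum_{t=m-n+1}^m y_t^2\ge n+4\sqrt{nL}\Big\}\Big\}.\tag{7}$$

We say that (7) *attains* $d$ if, for every $\varepsilon\in(0,1)$ and $n=\lceil(1+\varepsilon)d\rceil$, with probability tending to one we have $\mathbb E_\infty\tau_n\ge\gamma$ and $\sup_{\mathbf a\in\mathcal A}\mathrm{WADD}(\tau_n;\mathbf a)\le(1+o(1))n$.

**Theorem III.3.** *Let the entries of $\mathcal X$ be i.i.d. $\mathcal N(0,1)$, and assume (3). Then*

$$D(\mathcal X;\mathcal A)\simeq D_G\quad\text{and}\quad D(\mathcal X;\mathcal A^\pm)\simeq D_G.$$

*If also $\eta\to\infty$, then $D_G=(2+o(1))H/\log\Gamma$, and (7) attains $2H/\log\Gamma$. In the balanced regime this is $(4/3+o(1))\,s\log p/\log s$.*

*Proof:* See Appendix C. ∎

### C. Lattice Designs

**Theorem III.4.** *Let the entries of $\mathcal X$ be i.i.d. from a fixed nondegenerate law with finite variance, supported on a set $c_0+c_1\mathbb Z$. Assume (3) and $s\to\infty$. Then*

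$$D(\mathcal X;\mathcal A)\simeq\frac{2s\log p}{\log s}\quad\text{and}\quad D(\mathcal X;\mathcal A^\pm)\simeq\frac{2s\log p}{\log s},$$

*and (7) attains this value.*

*Proof:* See Appendix D. ∎

In the balanced regime, a centered Poisson or Rademacher design thus has $3/2$ times the delay of a Gaussian design with the same covariance. A lattice design can annihilate a flat sparse change exactly over a long window.

### D. A Matching Design and Discussion

**Theorem III.5.** *Assume (3) and $\eta\to\infty$. There are designs with entries in $[-1,1]$ such that*

$$D(\mathcal X;\mathcal A^\pm)\le(1+o(1))\frac{4h\log p}{\log\eta}.\tag{8}$$

*If also $\log s=o(\log\eta)$, then for each fixed $M\ge1$ the infimum of $D(\mathcal X;\mathcal A^\pm)$ over all $M$-normalized designs equals $(1+o(1))\,4h\log p/\log\eta$.*

*Proof:* See Appendix E. ∎

**Remark III.6.** 1) The last condition holds, for example, if $L=\sqrt{\log p}$ and $s\le\log\log p$. The constant in (5) therefore cannot be raised in general. In this regime the algebraic design has asymptotically at most half the Gaussian delay on $\mathcal A^\pm$.

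2) All our rules stop by time $N$. The later rows of a design can be replaced by the cycle $\sqrt p\,\mathbf e_1,\dots,\sqrt p\,\mathbf e_p$ without affecting our upper bounds. The design then satisfies condition (3) of [1] with $\mathbf R=\mathbf I$. A Gaussian design modified in this way is $2$-normalized with probability at least $1-Ne^{-pf(1)}\to1$. Hence, in the balanced regime and for fixed $M\ge2$, the best constant over $M$-normalized designs lies in $[2/3,4/3]$.

3) Once the residual $y_t$ is formed, (7) costs $O(1)$ operations per step. The rule used to attain (6) when $\eta$ is bounded also searches over supports.

## IV. Numerical Examples

Take a Gaussian design with $b=1$, $p=\gamma\to\infty$ and $s$ fixed. Consider changes with exactly $s$ entries equal to one. By Lemma C.1 below, their worst-case delay divided by $L$ is asymptotically at least $\min\{1/f(v),(1+s)/g_s(v)\}$ for any $v\le\bar v_s$.

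Table I evaluates this expression, rounded down. It also lists the classical lower bound $2/\|\mathbf a\|^2$ and the value obtained by putting $p=\gamma$ in [1, Eqs. (24), (26)]. No simulation is involved.

**TABLE I.** Delay in units of $\log\gamma$

| $s$ | $v$ | Lower bound of Lemma C.1 | Classical lower bound | Expression in [1] |
|---|---|---|---|---|
| 3 | 0.75 | 5.7 | 2/3 | 8 |
| 8 | 0.87 | 8.1 | 0.25 | 8 |
| 100 | 0.349 | 40 | 0.02 | 8 |
| 1000 | 0.132 | 248 | 0.002 | 8 |

The classical bound falls as more coefficients change. Our bound rises, because the number of candidate changes outweighs their larger norm.

## V. Conclusion

In the balanced regime, detecting every $s$-sparse change on the best normalized fixed design takes order $s\log p/\log s$ observations. We have found the exact constants for Gaussian and lattice designs. We have also shown that the general lower bound is sharp on $\mathcal A^\pm$ under (3) when $\eta\to\infty$ and $\log s=o(\log\eta)$. Whether any normalized design beats the constant $4/3$ in the balanced regime is left open.

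## Appendix A: Reduction to Tests on a Window

A window of length $n$ has a design matrix $X\in\mathbb R^{n\times p}$ and observations $\mathbf y$. A test is a function $\phi(\mathbf y)\in[0,1]$. Its *size* is $\mathbb E\phi(\boldsymbol\xi)$, and its *power* at $\mathbf a$ is $\mathbb E\phi(X\mathbf a+\boldsymbol\xi)$. The $j$th *block* is the window starting at $t_j=(j-1)n+1$. The first lemma is a form of the standard block argument [4].

**Lemma A.1.** *Let $\varepsilon\in(0,1)$. Suppose that every test on block $j$ with power at least $\varepsilon$ throughout $\mathcal B$ has size at least $Y_j\in[0,1]$. If*

$$n\sum_{m\ge0}\prod_{j\le m}(1-Y_j)<\gamma,\tag{9}$$

*then $D(\mathcal X;\mathcal B)\ge(1-\varepsilon)n$. If the $Y_j$ are i.i.d. and $n/\mathbb EY_1=o(\gamma)$, then (9) holds with probability tending to one.*

*Proof:* Let $\mathrm{WADD}(\tau;\mathbf a)\le(1-\varepsilon)n$ on $\mathcal B$, and suppose $P_\infty(\tau\ge t_j)>0$. The observations before $t_j$ are independent of block $j$, and they have the same law under $P_\infty$ and $P^{\mathbf a}_{t_j}$. Let $\phi$ be the conditional probability of $\{\tau<t_j+n\}$ given $\{\tau\ge t_j\}$ and the block.

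By Markov's inequality, $\phi$ has power at least $\varepsilon$. Hence $P_\infty(\tau<t_j+n\mid\tau\ge t_j)\ge Y_j$, and $\mathbb E_\infty\tau$ is at most the left side of (9). For i.i.d. $Y_j$ that side has mean $n/\mathbb EY_1$, so Markov's inequality gives the last claim. ∎

**Lemma A.2.** *Suppose that each window starting at a time $t\le N$ has a nonrandomized test with power at least $1-\alpha$ throughout $\mathcal B$, and that the sizes sum to at most $1/2$. Stop at the end of the first rejecting window, or at time $N$ if that is earlier. Then $\mathbb E_\infty\tau\ge\gamma$, and $\mathrm{WADD}(\tau;\mathbf a)\le n/(1-\alpha)$ on $\mathcal B$.*

*Proof:* We have $P_\infty(\tau=N)\ge1/2$. After a change at $t$, the event $\{\tau-t+1>jn\}$ requires $j$ disjoint post-change windows to accept. Its conditional probability is at most $\alpha^j$. ∎

**Lemma A.3.** *Let $v>0$ and $\delta\in(0,1)$. The test that rejects when $\|\mathbf y\|^2\ge n(1+(1-\delta)v)$ has size at most $e^{-(1-\delta)^2nf(v)}$. Its power is at least $1-3/(\delta^2nf(v))$ whenever $\|X\mathbf a\|^2\ge nv$.*

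*In particular, let $\gamma\to\infty$ and $n\ge64L$. Suppose that every window starting at a time $t\le N$ satisfies*

$$\|X\mathbf a\|^2\ge8\sqrt{nL}\quad\text{for all }\mathbf a\in\mathcal B.\tag{10}$$

*Then eventually $\mathbb E_\infty\tau_n\ge\gamma$, and $\mathrm{WADD}(\tau_n;\mathbf a)\le(1+o(1))n$ uniformly on $\mathcal B$.*

*Proof:* The formula $f(v)=\frac12\int_0^v\frac u{1+u}du$ gives $f(cv)\ge c^2f(v)$ for $0<c\le1$. It also gives $f(v)\le\min\{v^2/4,v/2\}$, and $f(v)\ge v^2/8$ for $v\le1$. The Chernoff bound on the size is $e^{-nf((1-\delta)v)}$, which proves the first claim.

With $V=\|X\mathbf a\|^2$, the statistic has mean $n+V$ and variance $2n+4V$. By Chebyshev's inequality, it misses with probability at most $(2n+4V)/(\delta V)^2\le3/(\delta^2nf(v))$.

For the last part take $\delta=1/2$ and $v=8\sqrt{L/n}\le1$. Then $nf(v)\ge8L$, the size is at most $\gamma^{-2}$, and Lemma A.2 applies. ∎

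## Appendix B: Proof of Theorem III.1

For a finitely supported law $\pi$ on $\mathbb R^n$, let $Z_\pi$ be the density of $\sum_u\pi(u)\mathcal N(u,\mathbf I)$ with respect to $\mathcal N(0,\mathbf I)$. Put

$$\mathcal E(\pi)=\mathbb E Z_\pi(\boldsymbol\xi)^2=\sum_{u,u'}\pi(u)\pi(u')e^{\langle u,u'\rangle}.$$

**Lemma B.1.** *Let $u_1,\dots,u_J\in\mathbb R^n$ have norm at most $r\sqrt n$, and let $\rho>0$. If $J>2e^{2n}(1+2r/\rho)^n$, then some law $\pi$ on $\{u_i-u_j:i\ne j\}$ satisfies $\mathcal E(\pi)\le2e^{2n\rho^4}$.*

We first deduce the theorem. Let $X_1,\dots,X_p$ be the columns of a block, so that $\sum_i\|X_i\|^2\le Mnp$. For independent uniform signs $\sigma_i$ and a uniform $h$-subset $S$, the mean of $\|\sum_{i\in S}\sigma_iX_i\|^2$ is at most $hMn$. We can therefore fix the signs so that at least $\frac12\binom ph$ subsets $S$ have

$$u_S:=b\sum_{i\in S}\sigma_iX_i,\qquad \|u_S\|\le b\sqrt{Msn}.$$

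For $S\ne S'$, the difference $u_S-u_{S'}$ equals $X\mathbf a$ for some $\mathbf a\in\mathcal A^\pm$.

Take $r=b\sqrt{Ms}$ and $\rho=(L/4n)^{1/4}$. By (4), Lemma B.1 gives a law $\pi$ with $\mathcal E(\pi)\le2\sqrt\gamma$. If $\phi$ has power at least $\varepsilon$ on $\mathcal A^\pm$, the Cauchy–Schwarz inequality gives

$$\varepsilon^2\le(\mathbb E[\phi Z_\pi])^2\le2\sqrt\gamma\ \mathbb E\phi.$$

Lemma A.1 applies with $Y_j=\varepsilon^2/(2\sqrt\gamma)$ whenever $\sqrt{2n}\,\gamma^{-1/4}<\varepsilon<1$. This proves the first claim, which is trivial if no such $\varepsilon$ exists.

For (5), fix $\varepsilon\in(0,1)$ and take $n=\lfloor(1-\varepsilon)2h\log p/\log\Gamma\rfloor$. Then $n\to\infty$, and $n\le H$ eventually. The bracket in (4) is thus at most $\frac12\log\Gamma+O(1)$, while $\log\binom ph=(1-o(1))h\log p$. So (4) holds eventually, and $\sqrt{2n}\,\gamma^{-1/4}\to0$ by (3).

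For the last claim, note that each $S$ has at most $2^hp^{h/2}$ sets $S'$ with $|S\setminus S'|\le h/2$. A greedy selection keeps at least $p^{(1/2-o(1))h}$ of our subsets, with pairwise symmetric differences of size at least $h+1>s/2$. Repeat the argument with this family and with $n$ halved. ∎

### A. Proof of Lemma B.1

The ball of radius $r\sqrt n$ is covered by at most $(1+2r/\rho)^n$ balls of radius $\rho\sqrt n$. One of them, with center $c$, contains the points $u_i$ for $i$ in a set $I$ with $|I|>2e^{2n}$. The set $U=\{u_i-u_j:i,j\in I,\ i\ne j\}$ is symmetric, and its elements have norm at most $2\rho\sqrt n$.

The functional $\mathcal E$ is convex and invariant under $u\mapsto-u$. It therefore has a symmetric minimizer $\pi$ among the laws on $U$. The function

$$F(w)=\sum_u\pi(u)e^{\langle w,u\rangle}$$

is convex and even. Differentiating $\mathcal E((1-t)\pi+t\delta_u)$ at $t=0$ gives

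$$F(u)\ge\mathcal E(\pi)\quad\text{for all }u\in U.\tag{11}$$

Let $K=\{w:F(w)\le2e^{2n\rho^4}\}$, a symmetric convex set, and let $G\sim\mathcal N(0,\frac{\rho^2}4\mathbf I)$. Since $\mathbb EF(2G)\le e^{2n\rho^4}$, we have $P(G\in K/2)\ge1/2$. For $\|w\|\le\rho\sqrt n$, the symmetry of $K$ gives

$$P(G\in w+K/2)=e^{-2\|w\|^2/\rho^2}\,\mathbb E\big[\cosh(4\langle w,G\rangle/\rho^2);\,G\in K/2\big]\ge\tfrac12e^{-2n}.$$

The sets $u_i-c+K/2$, $i\in I$, thus have total probability greater than one, so two of them meet. This gives a point of $U\cap K$, and (11) yields $\mathcal E(\pi)\le2e^{2n\rho^4}$. ∎

## Appendix C: Proof of Theorem III.3

The theorem follows from three lemmas. Each assumes (3) and a Gaussian design.

**Lemma C.1.** *Let $k\le s$ and $0<v\le\bar v_k$. Let $d$ be the corresponding minimum in (6), and suppose $d\to\infty$. Put $\mathcal B=\{b\mathbf 1_S:|S|=k\}$. For every $\varepsilon\in(0,1)$, we have $D(\mathcal X;\mathcal B)\ge(1-\varepsilon)\lfloor(1-\varepsilon)d\rfloor$ with probability tending to one.*

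**Lemma C.2.** *For every $\varepsilon\in(0,1)$, we have $D(\mathcal X;\mathcal A)\le(1+2\varepsilon)D_G$ with probability tending to one.*

**Lemma C.3.** *If $\eta\to\infty$, then $D_G=(2+o(1))H/\log\Gamma$, and (7) attains $2H/\log\Gamma$.*

We record two estimates. The function $g_k$ decreases on $(0,\bar v_k]$, and on this interval

$$g_k(v)\ge\tfrac12\log(1+b^2),\qquad \tfrac12\log(\theta_k/v)-\tfrac12\le g_k(v)\le\tfrac12\log(\theta_k/v).\tag{12}$$

Taking $k=s$ and $v=\min\{\bar v_s,\eta^{-1/2}\}$ in (6) gives

$$D_G\ge\min\Big\{4H,\ \frac{2H}{\log\max\{1+\theta_s,\,b^2\Gamma\}}\Big\}.\tag{13}$$

Hence $s=o(D_G)$. Also $D_G=O(H)$ by (12), so $\log D_G=o(L)$.

### A. Proof of Lemma C.1

Put $n=\lfloor(1-\varepsilon)d\rfloor$. Let $P$ be the law of a block $(X,\mathbf y)$ whose entries are all i.i.d. $\mathcal N(0,1)$. For $|S|=k$, let $Q_S$ be the law with i.i.d. rows

$$\mathbf x\sim\mathcal N\Big(0,\ \mathbf I-\Big(1-\frac v{\theta_k}\Big)\frac{\mathbf 1_S\mathbf 1_S^T}k\Big),\qquad y=b\mathbf 1_S^T\mathbf x+\xi.$$

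Under $Q_S$ the signal $b\mathbf 1_S^T\mathbf x$ has variance $v$. For $T\subseteq S$, let $\ell_T$ be the likelihood ratio of $(X_T,\mathbf y)$ under $Q_S$ against $P$. It is the same function for all $S\supseteq T$.

Let $K_j$ be the corresponding Kullback–Leibler divergence for one row when $|T|=j$. Direct calculation gives $K_0=f(v)$ and $K_k=g_k(v)$. The increment $K_{j+1}-K_j$ is the conditional divergence of one coordinate from $\mathcal N(0,1)$, given $y$ and $j$ other coordinates. By exchangeability and convexity of the divergence, it is nondecreasing in $j$. So $K_j$ is convex in $j$, and

$$nK_j\le(1-\varepsilon)(L+j\log p),\qquad0\le j\le k.\tag{14}$$

The covariance of a row under $Q_S$ is the identity except on a two-dimensional subspace, where its trace is $v/\theta_k+1+v\le2$. Every marginal covariance therefore has eigenvalues in $(0,2]$.

An eigenvalue $\lambda$ contributes $\kappa=\frac12(\lambda-1-\log\lambda)\ge(\lambda-1)^2/8$ to the divergence. For $0<r\le1/2$, its contribution to $n^{-1}\log\mathbb E_{Q_S}\ell_T^r$ is

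$$-\tfrac r2\log\lambda-\tfrac12\log(1-r(\lambda-1))\le r\kappa+\tfrac{r^2}2(\lambda-1)^2\le r(1+4r)\kappa.$$

With $r=\varepsilon/8$, (14) gives

$$\mathbb E_{Q_S}\ell_T^r\le(\gamma p^{|T|})^{r(1-\varepsilon/2)}.\tag{15}$$

Let $Q$ be the average of the $Q_S$, and let $Z=dQ/dP$, the average of the $\ell_S$. Under $Q_S$, the columns outside $S$ are standard Gaussian and independent of $(X_S,\mathbf y)$. Hence $\mathbb E_{Q_S}[\ell_{S'}\mid X_S,\mathbf y]=\ell_{S\cap S'}$. A uniform $k$-set contains $T$ with probability at most $(k/p)^{|T|}$, so

$$\mathbb E_{Q_S}[Z\mid X_S,\mathbf y]\le\sum_{T\subseteq S}(k/p)^{|T|}\ell_T.$$

Jensen's inequality, subadditivity of $z\mapsto z^r$ and (15) now give

$$\mathbb E_QZ^r\le\gamma^{r(1-\varepsilon/2)}\big(1+k^rp^{-r\varepsilon/2}\big)^k=(1+o(1))\gamma^{r(1-\varepsilon/2)},$$

because $k=p^{o(1)}$. With $B=\gamma^{1-\varepsilon/4}$, it follows that $Q(Z>B)\to0$.

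Under $Q_S$, the conditional law of $\mathbf y$ given $X$ is the post-change law for $b\mathbf 1_S$. Thus, for fixed $X$, a test with power at least $\varepsilon$ on $\mathcal B$ satisfies $\mathbb E_P[\phi Z\mid X]\ge\varepsilon\,\mathbb E_P[Z\mid X]$. Its size is then at least

$$Y(X)=B^{-1}\big(\varepsilon\,\mathbb E_P[Z\mid X]-\mathbb E_P[Z\mathbf 1_{Z>B}\mid X]\big)^+.$$

Taking $\phi\equiv1$ shows that $Y\le1$. Moreover $\mathbb EY\ge(\varepsilon-Q(Z>B))/B$, and $nB=o(\gamma)$. Lemma A.1 completes the proof. ∎

### B. Proof of Lemma C.2

Let $n=\lceil(1+\varepsilon)D_G\rceil$, and define $v_0>0$ by $D_Gf(v_0)=L$. For $k\ge1$ put $v_k=\min\{v_0,\bar v_k\}$. If $v<v_k$, the first term in (6) exceeds $D_G$, so the second does not. By continuity,

$$D_G\,g_k(v_k)\ge L+k\log p,\qquad1\le k\le s.\tag{16}$$

Put $c_b=3+3/\log(1+b^2)$, and fix $\delta>0$ with $(1-c_b\delta)(1+\varepsilon)\ge1+\varepsilon/2$.

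For $|S|=k$, let $V_S=\theta_k\lambda_{\min}(X_S^TX_S)$, and let $\Pi_S$ be the projection onto the range of $X_S$. Reject on a window if either of the following holds:

- $\|\mathbf y\|^2\ge n(1+(1-\delta)v_0)$;
- some $S$ with $1\le|S|\le s$ has $V_S\le nv_0$ and $\|\Pi_S\mathbf y\|\ge\sqrt{V_S}-L^{1/4}$.

*Power.* Let $\mathbf a\in\mathcal A$ have support $S$. If $\|X\mathbf a\|^2\ge nv_0$, Lemma A.3 bounds the miss probability by $3/(\delta^2L)$. Otherwise $V_S\le\|X\mathbf a\|^2<nv_0$. If $X\mathbf a=0$, the test always rejects. If $X\mathbf a\ne0$, then $\|\Pi_S\mathbf y\|$ is at least $\|X\mathbf a\|$ plus a standard normal variable. The power is therefore $1-o(1)$, uniformly in $X$ and $\mathbf a$.

*Size.* The first condition has null probability at most $\gamma^{-1-\varepsilon/2}$ by Lemma A.3. For the second, use $P(\|\Pi_S\boldsymbol\xi\|\ge\sqrt k+z)\le e^{-z^2/2}$ for $z\ge0$, together with $(x-w)_+^2\ge(1-\delta)x^2-w^2/\delta$ for $x,w\ge0$. Given $X$, the set $S$ causes a rejection with probability at most

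$$e^{(\sqrt L+k)/\delta}\,e^{-(1-\delta)V_S/2}\,\mathbf 1\{V_S\le nv_0\}.\tag{17}$$

Let $W=X_S^TX_S$. For a fixed unit vector $w$, the variable $1/(w^TW^{-1}w)$ is $\chi^2_{n-k+1}$ [16, Theorem 3.2.12]. The unit sphere has a $\delta/2$-net of at most $(5/\delta)^k$ points, on which $\max w^TW^{-1}w\ge(1-\delta)\|W^{-1}\|$ [17, Lemmas 5.2, 5.4]. Hence

$$V_S\ge(1-\delta)\theta_k\min_w\chi_w,\tag{18}$$

where the minimum is over at most $(5/\delta)^k$ variables, each with law $\chi^2_{n-k+1}$.

Set $\lambda=1/v_k-1/\theta_k\ge1$. Then $1+\lambda\theta_k=\theta_k/v_k$. Since $\lambda=1$ unless $v_k=v_0$, we also have $(\lambda-1)v_0=1-v_k-v_k/\theta_k$. Eventually $s\le\delta n$. Using (18), the inequality $\log(1+cx)\ge c\log(1+x)$ for $c\in[0,1]$, and (12), we get

$$\begin{aligned}\mathbb E\big[e^{-(1-\delta)V_S/2};V_S\le nv_0\big]&\le e^{n(\lambda-1)v_0/2}\,\mathbb Ee^{-(1-\delta)\lambda V_S/2}\\&\le(5/\delta)^k\exp\Big\{\frac n2(\lambda-1)v_0-(1-\delta)^3\frac n2\log\frac{\theta_k}{v_k}\Big\}\\&\le(5/\delta)^k\exp\{-(1-c_b\delta)\,n\,g_k(v_k)\}.\end{aligned}$$

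By (16), the mean of the sum of (17) over all $S$ is at most

$$\gamma^{-1-\varepsilon/2}e^{\sqrt L/\delta}\sum_{k\ge1}\big(5\delta^{-1}e^{1/\delta}p^{-\varepsilon/2}\big)^k=o(1/\gamma).$$

By Markov's inequality, the sizes of the first $N$ tests sum to at most $1/2$ with probability tending to one. Lemma A.2 applies. ∎

### C. Proof of Lemma C.3

Inequality (13) gives $D_G\ge(2-o(1))H/\log\Gamma$. A maximizer $(k,v)$ of (6) thus has $v^2/8\le f(v)\le(\log\Gamma)/\eta$ eventually. By (12) and $\log\Gamma\asymp\log\eta$,

$$g_k(v)\ge(\tfrac12-o(1))\log(k\sqrt\eta).$$

For large $\eta$ the ratio $k/\log(k\sqrt\eta)$ increases with $k$, so

$$\frac{k\log p}{\log(k\sqrt\eta)}\le\frac H{\log\Gamma},\qquad1\le k\le s.\tag{19}$$

Since $L=o(H/\log\Gamma)$, we obtain $D_G\le(2+o(1))H/\log\Gamma$.

Now let $n=\lceil(1+\varepsilon)2H/\log\Gamma\rceil$, so that $\log(n/L)=(1-o(1))\log\eta$. Use (18) with $\delta=1/2$ and the Chernoff bound $P(\chi_m^2\le xm)\le(ex)^{m/2}$. Uniformly in $k=|S|$,

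$$P\big(V_S<8\sqrt{nL}\big)\le10^ke^{-(1-o(1))E_k},\qquad E_k=\tfrac n2\log(k\sqrt\eta).$$

By (19), $E_k\ge(1+\varepsilon)k\log p$, and eventually $E_k\ge n$. The sum over $S$ is therefore at most $se^{-cn}=o(1/\gamma)$ for some $c=c(\varepsilon)>0$. So (10) holds for $\mathcal A$ on the first $N$ windows with probability tending to one, and Lemma A.3 applies. ∎

## Appendix D: Proof of Theorem III.4

### A. Lower Bound

Let $k=2h$, $m=\lfloor p/k\rfloor$ and $n=\lfloor(1-\varepsilon)2H/\log s\rfloor$. Choose $k$ disjoint groups of $m$ coordinates. Consider the $m^k$ vectors $\mathbf z$ supported on one coordinate from each group, with entry $+1$ in the first $h$ groups and $-1$ in the others. Let $W$ count those with $X\mathbf z=0$ on a given block.

Since $\sum_iz_i=0$, an affine change of the entries of $X$ does not affect $W$. We may thus assume that they are integers, with characteristic function $\varphi$. Put $I_j=\frac1{2\pi}\int_{-\pi}^\pi|\varphi|^j$.

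By Fourier inversion, $q:=P(\mathbf z^T\mathbf x=0)=I_k$. This is the probability that two independent sums of $h$ entries agree. The Chebyshev and Cauchy–Schwarz inequalities give $q\ge c/\sqrt h$ for some $c>0$.

Suppose that $\mathbf z$ and $\mathbf z'$ share $j$ support points. Condition on the coordinates of $\mathbf x$ in the support of $\mathbf z$. Every atom of a signed sum of $k-j$ further entries has mass at most $I_{k-j}$, and $I_{k-j}\le q^{1-j/k}$ by Jensen's inequality. Hence

$$P(\mathbf z^T\mathbf x=0,\ \mathbf z'^T\mathbf x=0)\le q^{2-j/k}.$$

For a uniform pair, $j$ is binomial with parameters $k$ and $1/m$. Therefore

$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\Big(1+\frac{q^{-n/k}}m\Big)^k\le\big(1+p^{-\varepsilon+o(1)}\big)^k\to1,$$

and $P(W>0)\to1$. If $X\mathbf z=0$, the power of any test at $b\mathbf z\in\mathcal A^\pm$ equals its size. Apply Lemma A.1 with $Y=\varepsilon\mathbf 1_{W>0}$, noting that $n=o(\gamma)$.

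### B. Upper Bound

Let $\mathcal Q(U;\lambda)=\sup_xP(x\le U\le x+\lambda)$. The Kolmogorov–Rogozin inequality [18] states that, for independent $U_i$ and an absolute constant $C$,

$$\mathcal Q\Big(\sum_iU_i;\lambda\Big)\le C\Big(\sum_i\big(1-\mathcal Q(U_i;\lambda)\big)\Big)^{-1/2}.$$

Choose $\lambda_0>0$ such that a design entry has concentration $q_0<1$ at scale $\lambda_0$, and put $w=b\lambda_0/2$. Every $\mathbf a\in\mathcal A$ with $k$ nonzero entries then satisfies

$$P(|\mathbf a^T\mathbf x|\le w)\le q_k:=\min\big\{q_0,\ C/\sqrt{(1-q_0)k}\big\}.$$

Let $n=\lceil(1+\varepsilon)2H/\log s\rceil$ with $\varepsilon\in(0,1)$. Fix $\delta\in(0,\varepsilon/8)$ so small that $(e/\delta)^\delta\le q_0^{2\delta-\varepsilon/4}$. Call a window *bad* if some $\mathbf a\in\mathcal A$ has $|\mathbf a^T\mathbf x_t|\le w$ on a set $I$ of $\lceil(1-\delta)n\rceil$ rows.

Since $\mathcal A$ is unbounded, we use a sample compression argument, as in [19]. Fix $I$, a support of size $k$, and signs $\sigma_i$ on it. The constraints $\sigma_ia_i\ge b$ and $|\mathbf a^T\mathbf x_t|\le w$ for $t\in I$ define a polyhedron in $\mathbb R^k$ that contains no line. If it is nonempty, it has a vertex. That vertex is the unique solution of $k$ of the at most $3n$ constraints, taken as equalities.

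For each choice of these $k$ constraints, the solution depends on at most $k$ rows. Eventually, at least $(1-2\delta)n$ other rows of $I$ remain, and they are independent of the solution. If the solution satisfies $\sigma_ia_i\ge b$ for all $i$ in the support, each remaining row meets its constraint with probability at most $q_k$. Summing over all choices gives

$$P(\text{bad})\le\sum_{k=1}^s(e/\delta)^{\delta n}(6np)^kq_k^{(1-2\delta)n}\le\sum_{k=1}^sp^{(1+o(1))k}q_k^{(1-\varepsilon/4)n}.$$

For $k\ge s/\log^2s$ we have $q_k\le s^{-1/2+o(1)}$, and the term is at most $e^{-(\varepsilon/2-o(1))H}$. For smaller $k$ we have $k\log p=o(n)$, and the term is at most $q_0^{n/2}$.

Since $n/L\to\infty$, this gives $P(\text{bad})=o(1/\gamma)$. A window that is not bad has $\|X\mathbf a\|^2\ge\delta w^2n$ on $\mathcal A$, which eventually implies (10). Lemma A.3 completes the proof. ∎

## Appendix E: Proof of Theorem III.5

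Bose and Chowla [14] proved that, for every prime $q$ and $h\ge2$, there are $q$ integers in $[1,q^h]$ such that distinct multisets of $h$ of them have distinct sums. Taking a prime $q\in[p,2p]$, we obtain such integers $d_1,\dots,d_p\le(2p)^h$. For $h=1$ take $d_i=i$.

Let $\mathbf z\in\{0,\pm1\}^p$ be nonzero, with $\|\mathbf z\|_0\le s$ and $\sum_iz_i=0$. It has equally many entries of each sign, and at most $h$ of each. Padding both sides with copies of $d_1$ shows that

$$m(\mathbf z):=\sum_iz_id_i\quad\text{satisfies}\quad1\le|m(\mathbf z)|\le h(2p)^h.\tag{20}$$

Fix $\varepsilon\in(0,1)$. Put $n_1=\lceil(1+\varepsilon)4h\log p/\log\eta\rceil$, $n_2=\lceil\varepsilon n_1\rceil$ and $n=n_1+n_2$. Then $\log(n/L)=(1+o(1))\log\eta$. Write $\langle x\rangle$ for the representative of $x$ modulo $1$ in $[-\frac12,\frac12)$.

Given $\omega_1,\dots,\omega_{n_1}\in[0,1]$, define an $n\times p$ matrix by

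$$X_{t,i}=\langle\omega_td_i\rangle\quad(t\le n_1),\qquad X_{t,i}=1\quad(n_1<t\le n).$$

Repeat its rows periodically. Every window of length $n$ is then a row permutation of $X$. We choose the $\omega_t$ so that (10) holds for every $\mathbf a=b\mathbf z\in\mathcal A^\pm$.

If $\sum_iz_i\ne0$, then $\|X\mathbf a\|^2\ge b^2n_2\ge8\sqrt{nL}$ eventually. Otherwise $(X\mathbf z)_t\equiv\omega_tm(\mathbf z)\pmod1$ for $t\le n_1$, and so

$$\|X\mathbf a\|^2\ge b^2\sum_{t\le n_1}\langle\omega_tm(\mathbf z)\rangle^2.$$

Draw the $\omega_t$ independently and uniformly. For an integer $m\ne0$, the vector $(\langle\omega_tm\rangle)_{t\le n_1}$ is uniform on a unit cube. A ball of radius $r$ in $\mathbb R^{n_1}$ has volume at most $(2\pi er^2/n_1)^{n_1/2}$. Hence

$$P\Big(b^2\sum_{t\le n_1}\langle\omega_tm\rangle^2<8\sqrt{nL}\Big)\le\Big(\frac{16\pi e\sqrt{nL}}{b^2n_1}\Big)^{n_1/2}=p^{-(1+\varepsilon+o(1))h}.$$

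By (20), only $p^{(1+o(1))h}$ values of $m$ occur, although there are $p^{(2-o(1))h}$ vectors $\mathbf z$. A union bound over $m$ shows that some choice of the $\omega_t$ satisfies (10). Lemma A.3 gives delay at most $(1+o(1))n$, and letting $\varepsilon\to0$ slowly proves (8).

Finally, if $\log s=o(\log\eta)$, then $\log\Gamma=(\frac12+o(1))\log\eta$, and (5) matches (8). ∎

## References

[1] J. Geng, B. Zhang, L. M. Huie, and L. Lai, "Online change-point detection of linear regression models," *IEEE Trans. Signal Processing*, vol. 67, 2019.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

[3] Q. Yao, "Asymptotically optimal detection of a change in a linear model," *Sequential Analysis*, vol. 12, pp. 201–210, 1993.

[4] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inform. Theory*, vol. 44, pp. 2917–2929, 1998.

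[5] J. Lee and Y. Xie, "Quickest change-point detection in generalized linear models with variational estimation," arXiv:2610.16616, 2026.

[6] H. P. Chan, "Optimal sequential detection in multi-stream data," *Ann. Statist.*, vol. 45, 2017.

[7] Y. Chen, T. Wang, and R. J. Samworth, "High-dimensional, multiscale online changepoint detection," *J. Roy. Statist. Soc. B*, vol. 84, 2022.

[8] H. Cho and H. Li, "Covariance scanning for adaptively optimal change point detection in high-dimensional linear models," arXiv:2507.02552, 2025.

[9] Yu. I. Ingster, A. B. Tsybakov, and N. Verzelen, "Detection boundary in sparse regression," *Electron. J. Statist.*, vol. 4, 2010.

[10] R. Mukherjee and S. Sen, "On minimax exponents of sparse testing," arXiv:2003.00570, 2020.

[11] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," arXiv:1903.05046, 2019.

[12] N. Verzelen, "Minimax risks for sparse regressions: Ultra-high dimensional phenomenons," *Electron. J. Statist.*, vol. 6, pp. 38–90, 2012.

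[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[14] R. C. Bose and S. Chowla, "Theorems in the additive theory of numbers," *Comment. Math. Helv.*, vol. 37, pp. 141–147, 1962.

[15] A. G. D'yachkov and V. V. Rykov, "On a coding model for a multiple-access adder channel," *Probl. Inform. Transm.*, vol. 17, 1981.

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[17] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.

[18] B. A. Rogozin, "An estimate for concentration functions," *Theory Probab. Appl.*, vol. 6, pp. 94–97, 1961.

[19] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik–Chervonenkis dimension," *Machine Learning*, vol. 21, pp. 269–304, 1995.
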